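\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bl}{{\boldsymbol\lambda}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\title[Dimension Monotonicity for Ginibre Products]{Dimension Monotonicity for
Products of Complex Ginibre Matrices: Fractional Moments and the Reversal of the
Average Singular Value at Four Factors}
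\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The expected average singular value of a normalized square complex Gaussian
matrix decreases with the dimension. We show that this remains true for products
of two or three independent factors, and that with four or more factors it is
reversed in every dimension. More generally, let $Y$ be a product of $M\ge2$
independent $N\times N$ complex Ginibre matrices. We classify the monotonicity in
$N$ of
\[
 N^{-Ms-1}\,\E[\operatorname{Tr}(Y^*Y)^s]
\]
for all $s>0$. Let $s_M$ be the unique root in $(0,1)$ of
$2^{Ms+1}=(1+s)^{M+1}+1-s$. The sequence is strictly decreasing exactly when
$s<s_M$ or $s>1$, and strictly increasing exactly when $2/M\le s<1$. On the
nonempty interval $s_M<s<2/M$ it is not monotone. In the decreasing ranges the
conclusion holds for arbitrary nonnegative Laguerre shapes of the factors. In the
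increasing range, a shape common to all factors restores the decrease at a unique
critical value. We find its asymptotics, of order $N^{-1}$ if $Ms>2$ and
$N^{-2-s}$ if $Ms=2$, and show that its supremum over $M$ and $N$ is $(1-s)/2$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The model and the question}
Fix an integer $M\ge1$ and shapes
$\bl=(\lambda_1,\dots,\lambda_M)\in[0,\infty)^M$. Let $X_1,\dots,X_M$ be
independent complex $N\times N$ matrices, where $X_i$ has density proportional to
\[
 \det(X^*X)^{\lambda_i}\,\e^{-\operatorname{Tr}X^*X},
\]
and put $Y=X_M\cdots X_1$. At \emph{square shape} $\bl=0$ the factors are Ginibre
matrices. For integer shapes, the singular values of $Y$ are distributed as those
of a product of standard complex Gaussian matrices of sizes
$(N+\lambda_i)\times(N+\lambda_{i-1})$, with $\lambda_0=0$ \cite{AIK}. For $s>0$
define
\begin{equation*}
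 \begin{aligned}
 Q_{s,\bl}(N)&:=\E[\operatorname{Tr}(Y^*Y)^s],\\
 C_{s,\bl}(N)&:=N^{-Ms-1}Q_{s,\bl}(N),\\
 \Delta_{N,s,\bl}&:=C_{s,\bl}(N)-C_{s,\bl}(N+1).
 \end{aligned}
\end{equation*}
We suppress $M$ and write
\[
 u:=Ms,\qquad p:=(M+1)s.
\]
The normalized moments converge to those of the Fuss--Catalan law
\cite{AIK,PZ}:
\begin{equation}\label{eq:limit}
 C_{s,\bl}(N)\longrightarrow m_s:=\frac{\Gamma(p+1)}{\Gamma(s+1)\Gamma(u+2)}.
\end{equation}
For one square factor this convergence is monotone for every $s>0$. We determine
how far that statement, and its direction, extend in the number of factors.

\subsection{One factor and earlier work on products}
For $M=1$ the matrix $Y^*Y$ belongs to the Laguerre unitary ensemble. Bandeira,
Kennedy and Singer \cite{BKS} conjectured that $C_{1/2,0}(N)$, the normalized
expected average singular value, decreases with $N$. Hutn\'ik proved this. In
\cite{HutnikI}, which is the starting point of the present paper, he shows that
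$C_{s,0}(N)$ decreases for $0<s<1$ and $s>2$ and increases for $1<s<2$. He also
shows that in the last range the decrement changes sign at a unique shape, of
order $N^{-1}$. The square diagram appears as well in the work of Baslingker and
Dan \cite{BD}. Abreu and Patil \cite{AP} give sharp bounds and full expansions at
$s=1/2$, and real entries are treated in \cite{HutnikII}. The arguments of
\cite{HutnikI,BD,AP} rest on a three-term recurrence in $N$ due to Cunden,
Mezzadri, O'Connell and Simm \cite{CMOS}, which is specific to one factor.

For products, Akemann, Ipsen and Kieburg \cite[(57)]{AIK} expressed the moments of
real order as finite sums, and Ahn \cite{Ahn} gave contour integrals for joint
moments. The finite sum is our input. At square shape and integer $s$, the genus
expansion (see, for example, \cite{DP}) makes $C_{s,0}(N)$ a polynomial in
$N^{-2}$ with nonnegative coefficients, so monotonicity is immediate. We know of
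no earlier monotonicity result for noninteger $s$ and $M\ge2$.

\subsection{The sign diagram for several factors}
Let $M\ge2$. The equation
\begin{equation}\label{eq:sM}
 2^{Ms+1}=(1+s)^{M+1}+1-s
\end{equation}
has one root $s_M$ in $(0,1)$, and $1/M<s_M<2/M$. For orientation,
$s_2\approx0.94$, $s_3\approx0.61$ and $s_4\approx0.45$. Our main result,
Theorem~\ref{thm:diagram}, states that
\[
 N\mapsto C_{s,0}(N)\quad\text{is}\quad
 \begin{cases}
 \text{strictly decreasing},&0<s<s_M,\\
 \text{not monotone},&s_M<s<2/M,\\
 \text{strictly increasing},&2/M\le s<1,\\
 \text{constant},&s=1,\\
 \text{strictly decreasing},&s>1.
 \end{cases}
\]
At $s=s_M$ the first two terms agree, and the sequence decreases strictly from
then on.

Thus the increasing band lies between $1$ and $2/M$. It is above the first moment
for one factor, is empty for two, and is below the first moment for three or more.
The nonmonotone band is present for every $M\ge2$, so monotonicity of all positive
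square moments characterizes the case of a single factor.

\subsection{Critical shapes}
The two decreasing bands remain decreasing for all $\bl\in[0,\infty)^M$. In the
increasing band, give every factor the same shape $\lambda$. The decrement then
has a unique zero $\lambda^{\mathrm{dec}}_{N,s}$, and Theorem~\ref{thm:shape}
gives
\[
 \lambda^{\mathrm{dec}}_{N,s}\sim
 \begin{cases}
 \dfrac{p(1-s)(u-2)}{12(p-1)}\,N^{-1},&2/M<s<1,\\[9pt]
 \dfrac{s+3}{s+1}\,\mathcal K_s\,N^{-2-s},&s=2/M<1,
 \end{cases}
\]
where $\mathcal K_s$ is an explicit series of positive terms. For fixed $s$, the
best upper bound valid for all $M$ and $N$ is $(1-s)/2$.

\subsection{The half moment}
At $s=1/2$ the diagram shows that the normalized expected average singular value
of a product of $M$ complex Ginibre matrices decreases strictly in $N$ if
$M\le3$, and increases strictly if $M\ge4$. The inequality conjectured in
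\cite{BKS} therefore extends to exactly three factors. Four factors lie on the
boundary $Ms=2$. There the $N^{-2}$ correction to \eqref{eq:limit} vanishes, and
the sequence rises from $\pi^2/16$ to $5/8$ with an error of order $N^{-7/2}$.

\subsection{Proof strategy and organization}
The moment is a fractional sum of a product of Gamma ratios. In place of a
recurrence we use an identity for the ratio of two consecutive fractional sums.
After a suitable normalization, this ratio depends monotonically on the exponent
of the summand.

We apply the identity twice. For $s<1$ it is applied to the normalizing power
$N^{u+1}$, and reduces the problem to the case $u=2$, where the error is a Pad\'e
remainder. For $1<s<2$ it is applied to the moment itself, and reduces the problem
to two factors. A positive operator that raises $s$ by one then covers all higher
orders.

Section~\ref{sec:tools} contains the ratio identity and the related comparison
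lemmas. The sign diagram is proved in Section~\ref{sec:square}, and the critical
shapes are found in Section~\ref{sec:shape}. Section~\ref{sec:half} records the
consequences for average singular values. From now on $M\ge2$, unless stated
otherwise.

\section{The moment formula and the ratio identity}\label{sec:tools}

\subsection{Fractional sums}
Sequences are indexed by $k\ge1$ and extended by zero to $k\le0$. For real
$\alpha$ put
\[
 \omega^{\alpha}_j:=\frac{\alpha(\alpha+1)\cdots(\alpha+j-1)}{j!},
 \qquad
 I^\alpha f(N):=\sum_{k=1}^N\omega^\alpha_{N-k}f_k .
\]
The operator $I^\alpha$ multiplies generating functions by $(1-z)^{-\alpha}$.
Hence $I^\alpha I^{\alpha'}=I^{\alpha+\alpha'}$, and $I^{-1}$ is the backward
difference $\nabla$. We have
\begin{align}
 I^\alpha(kf_k)(N)&=N\,I^\alpha f(N)-\alpha\sum_{k<N}I^\alpha f(k),
 \label{eq:comm1}\\
 I^\alpha\bigl(k(f_{k+1}-f_k)\bigr)(N)
 &=N\,I^\alpha f(N+1)-(N+\alpha)\,I^\alpha f(N).\label{eq:comm2}
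\end{align}
The first identity follows by differentiating the generating function. The second
follows by comparing coefficients of $f_k$, since
$(j+1)\omega^\alpha_{j+1}=(j+\alpha)\omega^\alpha_j$.

For $\alpha>0$ we have $\omega_j^\alpha\sim j^{\alpha-1}/\Gamma(\alpha)$. If also
$q>-1$, Riemann sums for the beta integral give
\begin{equation}\label{eq:Riemann}
 f_k\sim k^q\quad\Longrightarrow\quad
 I^\alpha f(N)\sim\frac{\Gamma(q+1)}{\Gamma(q+1+\alpha)}N^{q+\alpha}.
\end{equation}
This is uniform in a parameter whenever $f_k/k^q$ is uniformly bounded and
converges uniformly.

Set $\lambda_0=0$ and
\[
 a(x):=\frac{\Gamma(x+s)}{\Gamma(x)},\qquad
 b_k:=\prod_{i=0}^Ma(k+\lambda_i),\qquad
 \rho_k:=\frac{b_{k+1}}{b_k}=\prod_{i=0}^M\Bigl(1+\frac{s}{k+\lambda_i}\Bigr).
\]
For integer shapes the next formula is \cite[(57)]{AIK}. We recall a derivation
that covers real shapes.

\begin{proposition}[Moment formula]\label{prop:moment}
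For $s>0$, $\bl\in[0,\infty)^M$ and $N\ge1$,
\[
 Q_{s,\bl}(N)=\frac{I^{1-s}b(N)}{\Gamma(1+s)}.
\]
\end{proposition}

\begin{proof}
By \cite[Corollary~3.4]{KK}, the eigenvalues of $Y^*Y$ have joint density
proportional to $\det[x_i^{k-1}]\det[w_j(x_i)]$, with indices from $1$ to $N$,
where
\[
 \int_0^\infty x^{t-1}w_j(x)\dd x=t^{j-1}\prod_{i=1}^M\Gamma(t+\lambda_i).
\]
Multiplying the first determinant by $\sum_ix_i^s$ produces $N$ determinants, in
the $k$th of which the exponent $k-1$ is raised by $s$. Andr\'eief's identity and
the Vandermonde formula give
\[
 Q_{s,\bl}(N)=\sum_{k=1}^N\ \prod_{i=1}^Ma(k+\lambda_i)
 \prod_{j\ne k}\frac{k+s-j}{k-j}.
\]
The factors with $j<k$ multiply to $a(k)/\Gamma(1+s)$, and those with $j>k$ to
$\omega^{1-s}_{N-k}$.
\end{proof}

For $0<s<1$, the only range in which we use it, \eqref{eq:limit} follows from this
formula and \eqref{eq:Riemann}. The next lemma is a standard likelihood-ratio
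argument; compare \cite{Karlin}.

\begin{lemma}[Averaging]\label{lem:average}
Let $0<\alpha\le1$, and let $c$ be a positive sequence such that $P=I^\alpha c$ is
strictly increasing. For a sequence $g$ put $\bar g=I^\alpha(gc)/P$. Then
\[
 \bar g_N-\bar g_{N+1}=\sum_{k=1}^NW_{N,k}\,(g_k-g_{k+1}),\qquad W_{N,k}>0.
\]
\end{lemma}

\begin{proof}
Summation by parts gives the identity with
\[
 W_{N,k}=\sum_{j=1}^kc_j
 \biggl(\frac{\omega^\alpha_{N-j}}{P(N)}-\frac{\omega^\alpha_{N+1-j}}{P(N+1)}\biggr).
\]
Each term is positive, because $\omega^\alpha_j$ is positive and nonincreasing in
$j$.
\end{proof}

\subsection{The ratio identity}
Fix $h>0$, $\sigma<1$ and $N\ge1$. Let $e_0=0$ and $e_k=\Gamma(k+h)/\Gamma(k)$, and
put
\[
 \xi_k:=\frac{e_{k-1}}{e_k}=\frac{k-1}{k-1+h},\qquad \zeta:=1+\frac hN.
\]
For $v>0$ let $G_v:=I^{-\sigma}(e_k^{v+1})=I^{1-\sigma}\nabla(e_k^{v+1})$. The
second expression shows that $G_v>0$ and that
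\[
 \pi_k(v):=\frac{\omega^{1-\sigma}_{N-k}\,(e_k^{v+1}-e_{k-1}^{v+1})}{G_v(N)},
 \qquad1\le k\le N,
\]
is a probability vector. Define
\begin{gather*}
 R_k(v):=\frac{1-(\zeta\xi_k)^{v+1}}{1-\zeta\xi_k}\cdot
 \frac{1-\xi_k}{1-\xi_k^{v+1}},\qquad
 \cR(v):=\sum_{k=1}^N\pi_k(v)R_k(v),\\
 \cA_{N,h,\sigma}(v):=\frac{1-\zeta^{-v/2}\cR(v)}{v(v+2)}.
\end{gather*}

\begin{proposition}[Ratio identity]\label{prop:ratio}
For every $v>0$,
\begin{equation}\label{eq:ratio}
 \frac{G_v(N+1)}{G_v(N)}=\zeta^{v+1}-\frac\sigma N\,\cR(v).
\end{equation}
The numbers $R_k(v)$ increase with $k$ and are at most $\zeta^{v/2}$. The function
$\cA_{N,h,\sigma}$ is nonincreasing on $(0,\infty)$.
\end{proposition}

\begin{proof}
Write $r=v+1$.

\smallskip\noindent\emph{The identity.}
Since $e_{N+1}=\zeta e_N$ and
$j\omega_j^{-\sigma}=-\sigma\omega^{1-\sigma}_{j-1}$,
\[
 \zeta^rG_v(N)-G_v(N+1)
 =\sigma\sum_{k=1}^N\omega^{1-\sigma}_{N-k}\,
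 \frac{e_k^r-(\zeta e_{k-1})^r}{N+1-k}.
\]
Now use $(1-\xi_k)/(1-\zeta\xi_k)=N/(N+1-k)$.

\smallskip\noindent\emph{Dependence on $k$.}
Put $\zeta=\e^{2\delta}$, $\xi_k=\e^{-2y_k}$ and
$\widetilde R_k=\zeta^{-v/2}R_k$. For $2\le k\le N$ we have $y_k>\delta$ and
\begin{equation}\label{eq:sinh}
 \widetilde R_k
 =\frac{\sinh(r(y_k-\delta))\,\sinh y_k}{\sinh(ry_k)\,\sinh(y_k-\delta)}
 =\exp\biggl(-\int_{y_k-\delta}^{y_k}L(y)\dd y\biggr),
\end{equation}
where $L(y)=r\coth(ry)-\coth y$. The value $\widetilde R_1=\e^{-v\delta}$ is the
limit of this expression as $y_k\to\infty$. We have $L(0+)=0$ and
$L'(y)=\sinh^{-2}y-r^2\sinh^{-2}(ry)>0$. As $y_k$ decreases with $k$, the numbers
$\widetilde R_k$ increase and are less than one.

\smallskip\noindent\emph{Dependence on $v$.}
For $0<x<y$, every factor in
\[
 \frac{\sinh(rx)}{\sinh(ry)}
 =\frac xy\prod_{j\ge1}\frac{\pi^2j^2+r^2x^2}{\pi^2j^2+r^2y^2}
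\]
is a log-convex function of $r^2$. So $\widetilde R_k$ is convex in $r^2$, and by
passage to the limit this includes $k=1$. It equals one at $r=1$. Therefore
\[
 \phi_k(v):=\frac{1-\widetilde R_k}{r^2-1}
\]
is nonincreasing in $v$. It is also decreasing in $k$.

Let $v'>v$. By Cauchy's mean value theorem, $\pi_k(v')/\pi_k(v)$ is a constant
multiple of $x_k^{v'-v}$ for some $x_k\in(e_{k-1},e_k)$, and so it increases with
$k$. Chebyshev's covariance inequality gives
\[
 \sum_k\pi_k(v')\phi_k(v')\le\sum_k\pi_k(v)\phi_k(v')\le\sum_k\pi_k(v)\phi_k(v).
\]
The outer terms are $\cA_{N,h,\sigma}(v')$ and $\cA_{N,h,\sigma}(v)$.
\end{proof}

\subsection{The scalar comparison}
In both applications, $\cR$ will be compared with an elementary function. For real
$n>0$ and positive $\kappa\ne1$ let
\begin{gather*}
 \cT_{n,\kappa}(v):=
 \frac{(n+1)(1+1/n)^v-(n+\kappa)(1+\kappa/n)^{v/\kappa}}{1-\kappa},\\
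 \cB_{n,\kappa}(v):=\frac{1-(1+1/n)^{-v/2}\,\cT_{n,\kappa}(v)}{v(v+2)}.
\end{gather*}
Put
\[
 \delta=\tfrac12\log\Bigl(1+\frac1n\Bigr),\qquad
 \ell=\int_0^1\frac{\dd w}{n+\kappa w},\qquad
 \beta=\int_0^1\frac{(n+\kappa)w\dd w}{(n+\kappa w)(n+w)},
\]
and $\gamma=\ell-\delta$. Then $\beta=(n+\kappa)(\gamma-\delta)/(1-\kappa)$, and
expanding the exponentials gives
\begin{equation}\label{eq:Bseries}
 v(v+2)\,\cB_{n,\kappa}(v)=\sum_{j\ge1}t_jv^j,\qquad
 j!\,t_j=\beta\,\frac{\gamma^j-\delta^j}{\gamma-\delta}-\delta^j .
\end{equation}

\begin{lemma}[Monotonicity of the comparison]\label{lem:B}
If $n\ge1$ and $0<\kappa<1$, then $\cB_{n,\kappa}$ is strictly increasing on
$(0,\infty)$, and
\begin{equation}\label{eq:slope}
 \cB_{n,\kappa}'(v)\ge\frac{\delta^2}{24}\,(1+6.7\,\delta+6\delta^2),
 \qquad 1.8\le v\le2.
\end{equation}
\end{lemma}

\begin{proof}
The integral $\beta$ increases with $\kappa$. At $\kappa=1$ it equals
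$\delta+\delta\coth\delta-1$, which lies between $\delta$ and
$\delta+\delta^2/3$. Since $2\delta\le\ell\le1$,
\begin{align*}
 2t_2-t_1&=\delta(1-\delta)-\beta(1-\ell)\\
 &\ge\delta(1-\delta)-(\delta+\delta^2/3)(1-2\delta)=\tfrac23\delta^2(1+\delta).
\end{align*}

Next, $\beta/(n+\kappa)$ decreases with $\kappa$. So does $(n+\kappa)\ell^2$, which
equals $n^{-1}(\tau/\sinh\tau)^2$ when $1+\kappa/n=\e^{2\tau}$. Comparison with
$\kappa=1$ yields $\beta\ell^2\ge4\delta^3$. For $j\ge3$, convexity of $x^{j-1}$
now gives
\[
 j!\,t_j\ge j\beta(\ell/2)^{j-1}-\delta^j\ge(j-1)\delta^j.
\]
Every nonconstant term in
\[
 \cB_{n,\kappa}(v)=t_2-\frac{2t_2-t_1}{v+2}+\sum_{j\ge3}t_j\frac{v^{j-1}}{v+2}
\]
is therefore strictly increasing. On $[1.8,2]$ the derivatives of $-1/(v+2)$,
$v^2/(v+2)$ and $v^3/(v+2)$ are at least $1/16$, $0.72$ and $2$. Together with
$t_3\ge\delta^3/3$ and $t_4\ge\delta^4/8$, this proves \eqref{eq:slope}.
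\end{proof}

\subsection{Shape monotonicity of consecutive ratios}

\begin{lemma}[Shape monotonicity]\label{lem:shape}
For $0<s<2$ and $N\ge1$, the ratio $Q_{s,\bl}(N+1)/Q_{s,\bl}(N)$ is strictly
decreasing in each $\lambda_i$, $1\le i\le M$.
\end{lemma}

\begin{proof}
Let $\tilde b$ be obtained from $b$ by increasing $\lambda_i$. Since $\rho_k$
decreases strictly in $\lambda_i$, the sequence $\tilde b/b$ is strictly
decreasing. This settles $s=1$. For $s<1$, apply Lemma~\ref{lem:average} with
$\alpha=1-s$, $c=b$ and $g=\tilde b/b$. Its hypothesis holds because
$\nabla I^\alpha b=I^\alpha\nabla b>0$.

For $1<s<2$ take $\alpha=2-s$, $c=\nabla b$ and $g=\nabla\tilde b/\nabla b$. Each
factor $a(k+\lambda_j)$ is nonnegative, increasing and convex as a sequence in
$k\ge0$. Thus $c$ is positive and nondecreasing, and the lemma applies. It remains
to show that $c_{k+1}/c_k$ decreases strictly in $\lambda_i$.

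For $k=1$ this ratio is $\rho_1-1$. For $k\ge2$ it is
$(\rho_k-1)/(1-\rho_{k-1}^{-1})$. Put $y=k+\lambda_i$ and $y'=y+s-1>y$, and let
$\varrho$ and $\varrho'$ be $\rho_k$ and $\rho_{k-1}$ with their $i$th factors
removed. Then
\[
 \partial_{\lambda_i}\log\frac{c_{k+1}}{c_k}
 =-\frac{s}{sy+y^2(1-1/\varrho)}+\frac{s}{sy'+y'^2(\varrho'-1)}<0,
\]
because $\varrho'-1\ge\varrho-1\ge1-1/\varrho\ge0$.
\end{proof}

\section{The square sign diagram}\label{sec:square}

In this section $\bl=0$ unless shapes are displayed, so that $b_k=a(k)^{M+1}$.

\subsection{The first decrement}
By Proposition~\ref{prop:moment}, $\Delta_{1,s,0}$ has the sign of
\[
 \Phi_M(s):=2^{Ms+1}-(1+s)^{M+1}-1+s.
\]

\begin{lemma}[The first step]\label{lem:first}
Equation \eqref{eq:sM} has a unique root $s_M$ in $(0,1)$, and $s_M>1/M$. The
function $\Phi_M$ is negative on $(s_M,1)$ and positive on
$(0,s_M)\cup(1,\infty)$.
\end{lemma}

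\begin{proof}
We have $\Phi_M(0)=0$ and $\Phi_M'(0)=M(2\log2-1)>0$. For $j\ge2$, the $j$th Taylor
coefficient is negative exactly when
\[
 \frac{(M+1)M\cdots(M+2-j)}{(M\log2)^j}>2.
\]
The left side is unimodal in $j$, so these indices form an interval. By Descartes'
rule for power series \cite[Part~V]{PS}, $\Phi_M$ has at most two positive zeros,
counted with multiplicity. Moreover,
\[
 \Phi_M(1)=0,\qquad \Phi_M'(1)=2^M(2M\log2-M-1)+1>0.
\]
Indeed, the bracket is positive for $M\ge3$, and $\Phi_2'(1)=16\log2-11>0$. Hence
there is exactly one further positive zero, it is simple, and it lies in $(0,1)$.

Finally, $\Phi_M(1/M)=3+1/M-(1+1/M)^{M+1}>0$. To see this, note that the last term
decreases with $M$, equals $3.375$ at $M=2$, is below $3.2$ at $M=3$, and is below
$3$ at $M=5$.
\end{proof}

\subsection{Orders below one}
Fix $0<s<1$ and, for the moment, regard $u>0$ as a free real variable. Let
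\[
 c:=I^{s-1}(k^{u+1}),\qquad E_k(u):=\cB_{k,s}(u)-\cA_{k,1,1-s}(u).
\]
The sequence $c$ is $G_u$ for $h=1$ and $\sigma=1-s$. It is therefore positive, and
\eqref{eq:ratio} gives
\begin{equation}\label{eq:source}
 \Bigl(1+\frac sk\Bigr)^{1+u/s}-\frac{c_{k+1}}{c_k}
 =\frac{1-s}{k}\Bigl(1+\frac1k\Bigr)^{u/2}u(u+2)\,E_k(u).
\end{equation}
By Proposition~\ref{prop:ratio} and Lemma~\ref{lem:B}, \emph{each $E_k$ is strictly
increasing in $u$}.

When $u=Ms$, the first term in \eqref{eq:source} is $b_{k+1}/b_k$. Since
$I^{1-s}c(N)=N^{u+1}$, Lemma~\ref{lem:average} with $g=b/c$ yields
\begin{equation}\label{eq:decomposition}
 \Delta_{N,s,0}=-\sum_{k=1}^NV_{N,k}\,E_k(Ms)\qquad\text{with }V_{N,k}>0.
\end{equation}
This formula plays the role of the square-source formula in \cite{HutnikI}. The
sources $E_k$ can be evaluated at $u=2$.

\begin{lemma}[The sources at $u=2$]\label{lem:two}
Let $0<s<1$ and put
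\begin{align*}
 D_k&:=(k-1)(k+s)+\tfrac16(s+1)(s+2),\\
 J_k(s)&:=30\int_0^1w^2(1-w)^2\Bigl(1+\frac{sw}k\Bigr)^{2/s-3}\dd w.
\end{align*}
At $u=2$ we have $c_k=6a(k)D_k/\Gamma(s+3)$. Moreover,
\begin{gather}
 D_k\Bigl(1+\frac sk\Bigr)^{2/s}-D_{k+1}=\frac{(1-s^2)(4-s^2)}{90k^3}J_k(s),
 \label{eq:Pade}\\
 E_k(2)=\frac{(k+s)(1+s)(4-s^2)}{720\,k^2(k+1)D_k}\,J_k(s)>0.\label{eq:E2}
\end{gather}
\end{lemma}

\begin{proof}
The generating function of $k^3$ is
$z\{6(1-z)^{-4}-6(1-z)^{-3}+(1-z)^{-2}\}$. Hence
$c_k=6\omega^{s+3}_{k-1}-6\omega^{s+2}_{k-1}+\omega^{s+1}_{k-1}$, which simplifies
to the stated value.

Identity \eqref{eq:Pade} is the classical remainder formula for the $[2/2]$ Pad\'e
approximant of a power. It results from applying
\[
 f(1)-f(0)-\frac{f'(1)+f'(0)}2+\frac{f''(1)-f''(0)}{12}
 =\frac1{24}\int_0^1w^2(1-w)^2f^{(5)}(w)\dd w
\]
to $f(w)=k^2(1+sw/k)^{2/s+2}$. Since $c_{k+1}/c_k=(1+s/k)D_{k+1}/D_k$, substitution
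in \eqref{eq:source} gives \eqref{eq:E2}.
\end{proof}

All sources are thus positive for $u\ge2$. To locate the end of the decreasing
band, we show that $E_1$ is the first source to become positive as $u$ grows.

\begin{lemma}[Separation of the first source]\label{lem:separate}
Let $0<s<1$ and $u_0:=2-(2-s)/10$. Then $E_1(u_0)>0$, whereas $E_k(u_0)<0$ for
every $k\ge2$.
\end{lemma}

\begin{proof}
\smallskip\noindent\emph{The first source.}
Put $\alpha=1-s$, so that $u_0=1.9-\alpha/10$ and $c_2/c_1=2^{u+1}-\alpha$. We have
\[
 \frac{\log(1+s)}s=\int_0^1\frac{\dd w}{1+w-\alpha w}=\sum_{j\ge0}\eta_j\alpha^j,
 \qquad \eta_j=\sum_{i>j}\frac1{i2^i}.
\]
By \eqref{eq:source}, $E_1(u)$ has the sign of
\begin{equation}\label{eq:qseries}
 \log\frac{(1+s)^{1+u/s}}{2^{u+1}-\alpha}=\sum_{j\ge1}q_j(u)\alpha^j,\qquad
 q_j(u)=u\eta_j-\frac{1-2^{-ju}}{j2^j}.
\end{equation}
Here $\eta_1=\log2-\frac12$, $\eta_2=\log2-\frac58$ and $\eta_3=\log2-\frac23$. Each
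$q_j$ is convex, and direct evaluation gives
\[
 q_1(1.9)>0.0009,\quad q_1'(1.9)<0.101,\quad
 q_2(1.9)>0.0134,\quad q_2'(1.9)<0.069.
\]
Also $q_3(u_0)>1.8\eta_3-\frac1{24}>0.0059$. The numbers
$j2^j\eta_j=\sum_{i\ge1}2^{-i}j/(j+i)$ increase with $j$, so $q_j(u_0)>0$ for all
$j\ge3$. Using tangent lines for $q_1$ and $q_2$, we find that at $u_0$ the series
\eqref{eq:qseries}, divided by $\alpha$, exceeds
\begin{multline*}
 (0.0009-0.0101\alpha)+(0.0134-0.0069\alpha)\alpha+0.0059\alpha^2\\
 =0.0009+0.0033\alpha-0.001\alpha^2>0.
\end{multline*}

\smallskip\noindent\emph{Reduction for the later sources.}
Let $\delta=\frac12\log(1+1/k)$. Since $\cA_{k,1,1-s}$ is nonincreasing,
$E_k(u_0)\le E_k(2)-\cB_{k,s}(2)+\cB_{k,s}(u_0)$. By \eqref{eq:slope} it suffices
to prove
\begin{equation}\label{eq:goal}
 \frac{10\,E_k(2)}{2-s}<\frac{\delta^2}{24}(1+6.7\,\delta+6\delta^2).
\end{equation}

\smallskip\noindent\emph{The case $k\ge3$.}
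We claim that $(1+s)(2+s)J_k(s)\le6$. For $s\ge2/3$ this follows from $J_k\le1$.
For $s\le2/3$ it follows from $J_k\le\e^{2/3-s}$, $1+s\le\e^s$ and
$\frac83\e^{2/3}<6$. Since $D_k\ge(k-1)(k+s)$, the left side of \eqref{eq:goal} is
at most $1/(12k^2(k^2-1))$. Since $\delta\ge1/(2k+1)$, the right side is at least
$(2k+7)/(24(2k+1)^3)$. The required inequality now follows from
\[
 k^2(k^2-1)(2k+7)\ge\tfrac{104}3k^3>2\bigl(\tfrac73k\bigr)^3\ge2(2k+1)^3.
\]

\smallskip\noindent\emph{The case $k=2$.}
Here $\delta>0.202$, so the right side of \eqref{eq:goal} exceeds $0.0044$. As
$D_2=(s+2)(s+7)/6$, the left side equals
\[
 \frac{(1+s)(2+s)}{144(s+7)}\,J_2(s).
\]
The function
\[
 \Bigl(\frac2s-3\Bigr)\log\Bigl(1+\frac{sw}2\Bigr)
 =2\int_0^{w/2}\frac{\dd t}{1+st}-3\log\Bigl(1+\frac{sw}2\Bigr)
\]
is convex in $s$, so $J_2$ is log-convex on $[0,1]$. Its endpoint values are
\[
 J_2(0)=30(14\e-38)<1.68,\qquad J_2(1)=2160\log\tfrac32-875<0.81.
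\]
The function $\psi(s)=\frac{(1+s)(2+s)}{s+7}\,1.68^{1-s}\,0.81^s$ is log-concave,
with $\psi(1)=0.6075$ and
$(\log\psi)'(1)=\frac{17}{24}-\log\frac{56}{27}>-0.03$. Thus
$\psi\le0.6075\,\e^{0.03}<0.63$ on $[0,1]$. Since $0.63/144<0.0044$,
\eqref{eq:goal} holds.
\end{proof}

\subsection{Orders between one and two}
We now apply the ratio identity to the moment. For $0<s<2$, the sequence
$\Gamma(1+s)Q_{s,0}$ is $G_M$ with $h=s$ and $\sigma=s-1$. If $s\ne1$ and
$\zeta=1+s/N$, then
\[
 \cT_{N/s,1/s}(M)=\frac N{s-1}\Bigl\{\zeta^{M+1}-\Bigl(1+\frac1N\Bigr)^{u+1}\Bigr\}.
\]
Consequently \eqref{eq:ratio} gives
\begin{multline}\label{eq:dual}
 \Bigl(1+\frac1N\Bigr)^{u+1}\frac{\Delta_{N,s,0}}{C_{s,0}(N)}
 =\frac{s-1}N\bigl(\cR(M)-\cT_{N/s,1/s}(M)\bigr)\\
 =\frac{s-1}N\,\zeta^{M/2}M(M+2)\bigl(\cB_{N/s,1/s}(M)-\cA_{N,s,s-1}(M)\bigr).
\end{multline}

\begin{proposition}[The range $1<s<2$]\label{prop:convex}
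If $1<s<2$, then $\Delta_{N,s,0}>0$ for all $M\ge2$ and $N\ge1$.
\end{proposition}

\begin{proof}
\smallskip\noindent\emph{Reduction to two factors.}
Lemma~\ref{lem:first} covers $N=1$. For $N\ge2$ we have $N/s>1$ and $1/s<1$, so the
last bracket in \eqref{eq:dual} increases with $M$, by
Proposition~\ref{prop:ratio} and Lemma~\ref{lem:B}. It is enough to show that
$\cR(2)>\cT_{N/s,1/s}(2)$. Write $\eps=1/N$.

\smallskip\noindent\emph{A beta-binomial lower bound.}
Put $K=k-1$ and $P_z(K)=(K+s)^2+zK(K+s)+z^2K^2$. Then
\[
 R_k(2)=\frac{P_\zeta(K)}{P_1(K)},\qquad
 \pi_k(2)\propto\omega^{2-s}_{N-1-K}\,(\omega^s_K)^3\,P_1(K).
\]
Both $R_k(2)$ and $\omega_K^s$ increase with $K$. By Chebyshev's inequality,
removing the factor $(\omega^s_K)^2$ from the weights can only lower the mean of
$R_k(2)$. Thus $\cR(2)\ge\E P_\zeta(K)/\E P_1(K)$, where $K$ now has the
beta-binomial law $N^{-1}\omega^{2-s}_{N-1-K}\omega^s_K$ on $\{0,\dots,N-1\}$.

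Its first two factorial moments are $(N-1)s/2$ and $(N-1)(N-2)s(s+1)/6$. Hence the
means of $(K+s)^2$, $K(K+s)$ and $K^2$ are $sN^2/6$ times
\[
 s+1+3s\eps+(2s-1)\eps^2,\qquad (s+1)(1-\eps^2),\qquad s+1-3s\eps+(2s-1)\eps^2,
\]
respectively. With $\zeta=1+s\eps$ we obtain
\begin{equation}\label{eq:Rlower}
 \cR(2)\ge1+s\eps-
 \frac{s^2\eps^2\,\{5-s+3s\eps-(2s-1)\eps^2\}}{3\{s+1+(s-1)\eps^2\}}.
\end{equation}
The numerator of the fraction is positive, so the bound remains valid when
$(s-1)\eps^2$ is deleted from the denominator.

\smallskip\noindent\emph{The comparison.}
The remainder after the cubic Taylor polynomial of $(1+\eps)^{2s+1}$ is
\[
 4\binom{2s+1}4\eps^4\int_0^1(1-w)^3(1+w\eps)^{2s-3}\dd w
 \ge\binom{2s+1}4\eps^4\Bigl(1-\frac\eps5\Bigr),
\]
because $(1+w\eps)^{2s-3}\ge1-w\eps$. Therefore
\[
 \cT_{N/s,1/s}(2)\le1+s\eps-\frac{s(s+1)}3\eps^2
 -\frac{s(4s^2-1)}6\eps^3\Bigl(1-\frac\eps5\Bigr).
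\]
Subtracting this from the weakened form of \eqref{eq:Rlower} gives
\begin{multline*}
 \frac{3(s+1)}{s\eps^2}\bigl(\cR(2)-\cT_{N/s,1/s}(2)\bigr)
 \ge(s-1)(2s-1)\\
 +\frac{(s-1)(4s^2+2s+1)}2\,\eps+\frac{(2s-1)(7s-2s^2-1)}{10}\,\eps^2.
\end{multline*}
All three coefficients are positive for $1<s<2$.
\end{proof}

\subsection{Raising the order}
The next argument includes the monotonicity of trapezoid sums of a convex power,
which is classical; see Bennett and Jameson \cite{BJ}.

\begin{proposition}[From $s$ to $s+1$]\label{prop:raise}
Let $s\ge1$ and $\bl\in[0,\infty)^M$. If $C_{s,\bl}(N)$ is nonincreasing in $N$,
then $C_{s+1,\bl}(N)$ is strictly decreasing in $N$.
\end{proposition}

\begin{proof}
\smallskip\noindent\emph{A raising operator.}
Let $b^+$ be the sequence $b$ at order $s+1$. With $h=(s+1)/2$ we have
\[
 \nabla b^+_k=\Pi\Bigl(k+\frac{s-1}2\Bigr)b_k,\qquad
 \Pi(x):=\prod_{i=0}^M(x+\lambda_i+h)-\prod_{i=0}^M(x+\lambda_i-h).
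\]
This includes $k=1$, since $\lambda_0=0$. The polynomial $\Pi$ has degree $M$ and
nonnegative coefficients, and its coefficient of $x^{M-2}$ is positive. Define
\[
 Tf(N):=\sum_{k<N}f_k+\tfrac12f_N,\qquad \mathcal Xf(N):=Nf_N+(s-1)Tf(N).
\]
By \eqref{eq:comm1}, $I^{1-s}$ turns multiplication by $k+(s-1)/2$ into
$\mathcal X$. Proposition~\ref{prop:moment} therefore gives
\begin{equation}\label{eq:raise}
 (s+1)\,Q_{s+1,\bl}=\Pi(\mathcal X)\,Q_{s,\bl}.
\end{equation}

\smallskip\noindent\emph{Preservation of monotonicity.}
For $r>1$ let $\mathcal C_r$ be the set of positive sequences $f$ for which
$f_k/k^r$ is nonincreasing. If $f\in\mathcal C_r$, write
\[
 \frac{2\nabla Tf(k)}{k^{r+1}-(k-1)^{r+1}}
 =\frac{f_k+f_{k-1}}{k^r+(k-1)^r}\cdot\frac{k^r+(k-1)^r}{k^{r+1}-(k-1)^{r+1}}.
\]
The first factor equals $f_1$ at $k=1$ and afterwards lies between $f_k/k^r$ and
$f_{k-1}/(k-1)^r$. It is thus nonincreasing. The second factor equals one at $k=1$.
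For $k\ge2$ it equals
\[
 1-\frac{\sinh((r-1)y)}{\sinh((r+1)y)},\qquad \e^{-2y}=1-\frac1k,
\]
which decreases with $k$. Lemma~\ref{lem:average} with $\alpha=1$ shows that
$Tf\in\mathcal C_{r+1}$. Hence $\mathcal X$ maps $\mathcal C_r$ into
$\mathcal C_{r+1}$.

It follows that $\mathcal X^jQ_{s,\bl}\in\mathcal C_{u+1+j}$. After division by
$N^{u+1+M}$, every term on the right of \eqref{eq:raise} is nonincreasing, and the
term with $j=M-2$ is strictly decreasing.
\end{proof}

\subsection{Large dimension}

\begin{lemma}[Leading decrement]\label{lem:asymptotic}
If $1/(M+1)<s<1$, then
\[
 N^3\Delta_{N,s,0}\longrightarrow\frac{u(u+1)(s-1)(u-2)}{12(p-1)}\,m_s.
\]
\end{lemma}

\begin{proof}
We evaluate the two terms in \eqref{eq:dual}. For fixed $\kappa$ and $n\to\infty$,
\eqref{eq:Bseries} gives $t_1=(2\kappa-1)/(12n^2)+O(n^{-3})$ and
$t_2=1/(8n^2)+O(n^{-3})$, while the remaining terms sum to $O(n^{-3})$. Hence
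\[
 N^2M(M+2)\,\cB_{N/s,1/s}(M)\longrightarrow\frac{u(2-s)}{12}+\frac{u^2}8.
\]

In \eqref{eq:sinh}, $L$ is bounded and $L(y)\sim M(M+2)y/3$ as $y\downarrow0$. Thus
$0\le N^2(1-\widetilde R_k)=O(N/k)$ uniformly for $1\le k\le N$, and
\[
 N^2(1-\widetilde R_k)\longrightarrow\frac{u(u+2s)}{24}\Bigl(\frac2z-1\Bigr)
 \qquad\text{as }k/N\to z\in(0,1).
\]
Also $N\pi_k=O((k/N)^{p-1})$, and $N\pi_k$ tends to the beta density with
parameters $p$ and $2-s$ at $z$. Since $p>1$, dominated convergence applies. The
mean of $1/z$ under this density is $(u+1)/(p-1)$, so
\[
 N^2M(M+2)\,\cA_{N,s,s-1}(M)\longrightarrow
 \frac{u(u+2s)}{24}\Bigl(\frac{2(u+1)}{p-1}-1\Bigr).
\]
The difference of the two limits is $u(u+1)(u-2)/(12(p-1))$. Insert it in
\eqref{eq:dual} and use \eqref{eq:limit}.
\end{proof}

\subsection{The classification}

\begin{theorem}[Square sign diagram for products]\label{thm:diagram}
Let $M\ge2$, and let $s_M$ be the root of \eqref{eq:sM} in $(0,1)$. Then
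$1/M<s_M<2/M$, and the following hold.
\begin{enumerate}
\item If $0<s<s_M$ or $s>1$, then $\Delta_{N,s,0}>0$ for every $N\ge1$. More
generally, $\Delta_{N,s,\bl}>0$ for all $\bl\in[0,\infty)^M$.
\item If $s=s_M$, then $\Delta_{1,s,0}=0$ and $\Delta_{N,s,0}>0$ for every
$N\ge2$.
\item If $s_M<s<2/M$, then $\Delta_{1,s,0}<0$, and $\Delta_{N,s,0}>0$ for all
sufficiently large $N$.
\item If $2/M\le s<1$, then $\Delta_{N,s,0}<0$ for every $N\ge1$.
\item If $s=1$, then $C_{s,0}(N)=1$ for every $N\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\smallskip\noindent\emph{Orders below one.}
If $2/M\le s<1$, then $E_k(Ms)\ge E_k(2)>0$ for all $k$, and
\eqref{eq:decomposition} proves (4). By Lemma~\ref{lem:first}, this implies
$s_M<2/M$ for $M\ge3$. For $M=2$ that bound is just $s_2<1$.

If $s\le s_M$, then Lemma~\ref{lem:first} and \eqref{eq:decomposition} at $N=1$
give $E_1(Ms)\le0$, with equality exactly at $s=s_M$. Since $E_1$ is increasing,
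Lemma~\ref{lem:separate} forces $Ms<u_0$. The same lemma then gives
$E_k(Ms)<E_k(u_0)<0$ for $k\ge2$. By \eqref{eq:decomposition} we obtain (2), and
also (1) for $s<s_M$ at square shape. Lemma~\ref{lem:shape} extends the latter to
all shapes.

Part (3) follows from Lemmas~\ref{lem:first} and~\ref{lem:asymptotic}. The second
of these applies because $s_M>1/M$.

\smallskip\noindent\emph{Orders at least one.}
We have $C_{1,\bl}(N)=\prod_i(1+\lambda_i/N)$. This proves (5) and shows that
$C_{1,\bl}$ is nonincreasing. For $1<s<2$, part (1) follows from
Proposition~\ref{prop:convex} and Lemma~\ref{lem:shape}. Starting from $[1,2)$,
repeated use of Proposition~\ref{prop:raise} gives (1) for every $s\ge2$.
\end{proof}

\section{Critical shapes in the increasing band}\label{sec:shape}

\subsection{The boundary order}
At $s=2/M$ the limit in Lemma~\ref{lem:asymptotic} is zero, and the leading
correction has a fractional order.

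\begin{proposition}[Asymptotics at $Ms=2$]\label{prop:boundary}
Let $M\ge3$ and $s=2/M$. The series
\[
 \mathcal K_s:=\frac{\sin\pi s}{\pi s}\sum_{k\ge1}a(k)\bigl(D_k-a(k)^M\bigr)
\]
converges and has positive terms. Moreover,
\[
 m_s-C_{s,0}(N)\sim\mathcal K_sN^{-3-s},\qquad
 \Delta_{N,s,0}\sim-(s+3)\,\mathcal K_sN^{-4-s}.
\]
\end{proposition}

\begin{proof}
Let $g_k=a(k)^M/D_k$, so that $g_k\to1$. By \eqref{eq:Pade},
$0<g_{k+1}/g_k-1=O(k^{-5})$. Hence $d_k:=a(k)D_k(1-g_k)$ satisfies
\[
 0<d_k=O(k^{s-2}),\qquad k(d_{k+1}-d_k)=O(k^{s-2}).
\]
Put $H=I^{1-s}d/\Gamma(1+s)$. The formula for $c_k$ in Lemma~\ref{lem:two} gives
the exact identity
\begin{equation}\label{eq:H}
 C_{s,0}(N)=m_s-N^{-3}H(N).
\end{equation}

If $f_k=O(k^{s-2})$, then $N^sI^{1-s}f(N)\to\sum_kf_k/\Gamma(1-s)$. Indeed,
dominated convergence applies to the terms with $k\le N/2$, and the other terms
contribute $O(N^{-1})$ to $I^{1-s}f(N)$. Taking $f=d$ gives
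$H(N)\sim\mathcal K_sN^{-s}$. Next take $f_k=k(d_{k+1}-d_k)$, whose sum is
$-\sum_kd_k$. By \eqref{eq:comm2},
\[
 N\bigl(H(N+1)-H(N)\bigr)=(1-s)H(N)+\frac{I^{1-s}f(N)}{\Gamma(1+s)}
 \sim-s\,\mathcal K_sN^{-s}.
\]
Both assertions now follow from \eqref{eq:H}.
\end{proof}

\subsection{The decrement crossing}
In the rest of this section all factors have the same shape $\lambda\ge0$, and we
write $\lambda$ in place of $\bl$.

\begin{theorem}[Critical shapes]\label{thm:shape}
Let $2/M\le s<1$.
\begin{enumerate}
\item For every $N\ge1$ there is a number
$\lambda^{\mathrm{dec}}_{N,s}\in(0,(1-s)/2)$ such that $\Delta_{N,s,\lambda}$ has
the sign of $\lambda-\lambda^{\mathrm{dec}}_{N,s}$.
\item For fixed $s$, the supremum of $\lambda^{\mathrm{dec}}_{N,s}$ over
$M\ge2/s$ and $N\ge1$ is $(1-s)/2$.
\item For fixed $M$ and $s$, as $N\to\infty$,
\begin{align*}
 N\lambda^{\mathrm{dec}}_{N,s}&\longrightarrow\frac{p(1-s)(u-2)}{12(p-1)}
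 &&\text{if }s>2/M,\\
 N^{2+s}\lambda^{\mathrm{dec}}_{N,s}&\longrightarrow\frac{s+3}{s+1}\,\mathcal K_s
 &&\text{if }s=2/M.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
\smallskip\noindent\emph{Existence and uniqueness.}
The mean of $1/x$ over an interval centered at $k+\frac12$ increases strictly with
the length of the interval. Comparing the lengths $s$ and $1$ gives
\begin{equation}\label{eq:centered}
 1+\frac s{k+\lambda}<\Bigl(1+\frac1k\Bigr)^s
 \qquad\text{for }\lambda\ge\frac{1-s}2.
\end{equation}
For such $\lambda$, and with $c=I^{s-1}(k^{u+1})$ as before,
Proposition~\ref{prop:ratio} yields
\[
 \frac{c_{k+1}}{c_k}
 \ge\Bigl(1+\frac1k\Bigr)^{u+1}-\frac{1-s}k\Bigl(1+\frac1k\Bigr)^{u/2}
 \ge\Bigl(1+\frac sk\Bigr)\Bigl(1+\frac1k\Bigr)^u>\rho_k.
\]
Thus $b/c$ is strictly decreasing, and $\Delta_{N,s,\lambda}>0$ by
Lemma~\ref{lem:average}. On the other hand, $\Delta_{N,s,0}<0$. Continuity and
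Lemma~\ref{lem:shape} prove (1).

\smallskip\noindent\emph{Sharpness of the bound.}
Let $0\le\lambda<(1-s)/2$. Expansion to order $k^{-2}$ shows that the inequality in
\eqref{eq:centered} is strictly reversed for large $k$. Fix such an index $k=N$. As
$M\to\infty$, the last term dominates the sum in Proposition~\ref{prop:moment}, and
so
\[
 \Bigl(\frac{C_{s,\lambda}(N+1)}{C_{s,\lambda}(N)}\Bigr)^{1/M}
 \longrightarrow\Bigl(1+\frac s{N+\lambda}\Bigr)\Bigl(1+\frac1N\Bigr)^{-s}>1.
\]
Hence $\lambda^{\mathrm{dec}}_{N,s}>\lambda$ for large $M$, which proves (2).

\smallskip\noindent\emph{Location of the crossing.}
Put $\chi_k=k(\rho_k-1)-p$ and $\eps_N=N(1+1/N)^{u+1}-N-u-1=O(N^{-1})$. By
\eqref{eq:comm2},
\[
 \Gamma(1+s)\,N(N+1)^{u+1}\Delta_{N,s,\lambda}
 =\eps_N\,I^{1-s}b(N)-I^{1-s}(\chi b)(N).
\]
Uniformly for $0\le\lambda\le1$ we have
\[
 b_k\sim k^p,\qquad\partial_\lambda b_k=O(k^{p-1}),\qquad
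 \chi_k=O(k^{-1}),\qquad\partial_\lambda\chi_k\sim-\frac uk.
\]
Differentiating the finite sums and applying \eqref{eq:Riemann}, we obtain
\[
 N^2\,\partial_\lambda\Delta_{N,s,\lambda}\longrightarrow
 \frac{u\,\Gamma(p)}{\Gamma(1+s)\Gamma(u+1)}=\frac{u(u+1)}p\,m_s
\]
uniformly on $[0,1]$. At $u=2$ this limit equals $s+1$. The mean value theorem now
gives
\[
 \lambda^{\mathrm{dec}}_{N,s}\sim-\frac{p\,N^2\Delta_{N,s,0}}{u(u+1)m_s},
\]
and (3) follows from Lemma~\ref{lem:asymptotic} and
Proposition~\ref{prop:boundary}.
\end{proof}

Setting $M=1$ in the first limit of (3) gives $s(s-1)(2-s)/(6(2s-1))$, the
transition constant found in \cite{HutnikI} for $1<s<2$.

\begin{remark}[The decrement need not increase with the shape]
For one factor, Hutn\'ik \cite{HutnikI} proves that
$\partial_\lambda\Delta_{N,s,\lambda}>0$. This does not extend to all products. For
$0<s<1$,
\[
 \Delta_{1,s,\lambda}
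 =\Bigl(1-\frac{1-s}{2^{u+1}}\Bigr)a(1+\lambda)^M
 -\frac{1+s}2\Bigl(\frac{a(2+\lambda)}{2^s}\Bigr)^M.
\]
Since $a'>0$ and $a(2)/a(1)=1+s>2^s$, the derivative at $\lambda=0$ is negative for
all large $M$. Uniqueness of the crossing survives because it needs only the ratio
monotonicity of Lemma~\ref{lem:shape}.
\end{remark}

\section{The half moment and average singular values}\label{sec:half}

The quantity $C_{1/2,0}(N)$ is the expected average singular value of
$N^{-M/2}X_M\cdots X_1$.

\begin{corollary}[Three factors is the limit]\label{cor:half}
For a product of $M$ independent square complex Ginibre matrices, the sequence
$C_{1/2,0}(N)$ is strictly decreasing if $M\le3$ and strictly increasing if
$M\ge4$. If all factors are given a common shape $\lambda\ge0$, then
$C_{1/2,\lambda}(N)$ is strictly decreasing in $N$ for every $M\ge1$ if and only if
$\lambda\ge1/4$.
\end{corollary}

\begin{proof}
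For $M=1$, strict decrease at every shape $\lambda\ge0$ is known
\cite{HutnikI,BD}. By Lemma~\ref{lem:first}, $s_2>1/2$. Also $s_3>1/2$, because
$\Phi_3(1/2)=4\sqrt2-89/16>0$. For $M\ge4$ we have $2/M\le1/2$. Now apply
Theorem~\ref{thm:diagram} and parts (1) and (2) of Theorem~\ref{thm:shape}.
\end{proof}

For four factors the sequence is
\[
 \frac{\pi^2}{16}=C_{1/2,0}(1)<\frac{259\pi^2}{4096}=C_{1/2,0}(2)<\cdots<\frac58.
\]
Its distance from the limit and its critical shape satisfy
\[
 \frac58-C_{1/2,0}(N)\sim\frac{\mathcal K_{1/2}}{N^{7/2}},\qquad
 \lambda^{\mathrm{dec}}_{N,1/2}\sim\frac{7\,\mathcal K_{1/2}}{3N^{5/2}}.
\]
For $M\ge5$ the critical shape is much larger:
\[
 \lambda^{\mathrm{dec}}_{N,1/2}\sim\frac{(M+1)(M-4)}{48(M-1)N}.
\]

\section{Conclusion}

Together with the known case $M=1$, Theorem~\ref{thm:diagram} decides, for every
number of square complex Ginibre factors and every $s>0$, whether the normalized
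moment is monotone in the dimension and in which direction. It also marks the
limits of the one-factor theory. Monotonicity of all positive square moments fails
at two factors, and decrease of the average singular value fails at four. For
orders below one, shape monotonicity of the decrement fails for sufficiently long
products, although the decrement crossing in the increasing band remains unique.

In the band $s_M<s<2/M$ we have determined the sign of the first decrement and of
all sufficiently late ones. We have not shown that the sequence turns only once.
Products of real matrices are also left open, since the moment formula used here
depends on the determinantal density of the complex case.

\end{document}
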